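# Proximal point algorithms with Cesàro means of asymptotically nonexpansive mappings in CAT(0) spaces: the sharp summability condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Wen and Yao proposed a proximal point algorithm in complete CAT(0) spaces that uses Cesàro means of an asymptotically nonexpansive mapping $T$, with constants $k_n$, to find a fixed point of $T$ minimizing a convex function. The summability hypothesis of their theorem holds only when $k_n\equiv1$. Assuming that a solution exists, and under weaker conditions on the step sizes, we prove that the same algorithm Δ-converges whenever $\sum(k_n-1)<\infty$. The proof combines a new inequality for Cesàro means with Hardy's inequality. The condition is sharp: for every nonincreasing sequence $k_n\to1$ with $\sum(k_n-1)=\infty$, there is a solvable problem in Hilbert space for which the iterates are unbounded for all step sizes bounded away from zero.

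**Keywords:** Proximal point algorithm, asymptotically nonexpansive mapping, Cesàro mean, CAT(0) space, Hardy's inequality.

**2020 MSC:** 47H09, 47H10, 47J26, 90C25.

## 1. Introduction

Let $C$ be a nonempty subset of a metric space $(X,d)$, and write $F(T)$ for the set of fixed points of $T:C\to C$. Following Goebel and Kirk [11], we call $T$ *asymptotically nonexpansive with sequence* $\{k_n\}\subset[1,\infty)$ if $k_n\to1$ and
$$d(T^nx,T^ny)\le k_nd(x,y),\qquad \forall x,y\in C,\ n\ge1 .$$
The case $k_n\equiv1$ is that of *nonexpansive* mappings.

In 1991, Schu [20] studied the iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$ in uniformly convex Banach spaces under the condition
$$\sum_{n=1}^\infty(k_n-1)<\infty, \tag{1.1}$$
which has since become standard. Nanjaras and Panyanak [17] treated this iteration in CAT(0) spaces. The use of Cesàro means goes back to Baillon's ergodic theorem [5]. They were combined with the Mann iteration by Song [21], and were used in CAT(0) spaces by Tang, Chang and Dong [23].

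The proximal point algorithm for minimizing a convex function $f$ is due to Martinet [16] and Rockafellar [19]. In 2013, Bačák [3] proved its Δ-convergence in complete CAT(0) spaces. Versions that seek a point of
$$\Omega:=F(T)\cap\operatorname*{argmin}_{y\in C}f(y)$$
were given by Cholamjiak, Abdou and Cho [9] for nonexpansive mappings. Schemes without Cesàro means were given in [8, 18] for asymptotically nonexpansive and asymptotically quasi-nonexpansive mappings.

In 2016, Chang, Wen and Yao [7] introduced the algorithm
$$\begin{cases}
z_n=\operatorname*{argmin}_{y\in C}\Big[f(y)+\dfrac1{2\lambda_n}d^2(y,x_n)\Big],\\[1mm]
y_n=(1-\beta_n)x_n\oplus\beta_n\,\dfrac1{n+1}\displaystyle\bigoplus_{j=0}^nT^jz_n,\\[1mm]
x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nT^ny_n,\qquad n\ge1 .
\end{cases}\tag{1.2}$$
Their main theorem [7, Theorem 3.1] gives Δ-convergence to a point of $\Omega$, provided that $\Omega\neq\emptyset$, that $\alpha_n,\beta_n$ stay in a compact subinterval of $(0,1)$, that $\inf\lambda_n>0$, and that
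$$\sum_n\big(\max\{k_n,L_n\}-1\big)<\infty,\qquad L_n:=\frac1{n+1}\sum_{j=0}^nk_j. \tag{1.3}$$
Kalsoom, Fukhar-ud-din and Najib [14] later carried the scheme over to total asymptotically nonexpansive mappings, a class that we do not treat here.

Condition (1.3) is very restrictive. If $k_j>1$ for a single index $j$, then $L_n-1\ge(k_j-1)/(n+1)$ for all $n\ge j$, and the series diverges. Hence *(1.3) forces $T$ to be nonexpansive*. The same harmonic series obstructs every argument that bounds the Cesàro step by its Lipschitz constant $L_n$. This leads to the following question.

**Question.** Does (1.2) converge under the standard condition (1.1), although $\sum(L_n-1)$ diverges? Is any slower decay of $k_n-1$ sufficient?

The purpose of this paper is to answer both parts. Theorem 3.1 replaces (1.3) by (1.1), and asks of $\alpha_n\in[0,1]$ only that $\sum\alpha_n=\infty$. The main new tool is inequality (3.3). It shows that, up to a term absorbed by the strong convexity of $d^2$, the error of the Cesàro step is governed by
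$$\Big(\frac1{n+1}\sum_{j=0}^n\sqrt{k_j-1}\Big)^2$$
in place of $L_n-1$. By Hardy's inequality, these quantities are summable under (1.1). Section 4 gives the corresponding strong convergence theorems under a compactness or regularity assumption. Section 5 shows that (1.1) is also necessary when $\{k_n\}$ is nonincreasing and $\alpha_n,\beta_n$ are bounded away from zero.

## 2. Preliminaries

We refer to [4] for the geometry of CAT(0) spaces. For $t\in[0,1]$, the point $(1-t)x\oplus ty$ is the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. In a CAT(0) space,
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$
Throughout this section, $C$ is a nonempty closed convex subset of a complete CAT(0) space $X$.

For a bounded sequence $\{v_n\}\subset C$, the function $\phi(p)=\limsup_nd^2(v_n,p)$ has a unique minimizer $v$ on $X$. This point lies in $C$ and is called the *asymptotic center* of $\{v_n\}$ (see [4]). Applying (2.1) on $[v,p]$ and letting $t\to0$ gives
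$$\phi(v)+d^2(v,p)\le\phi(p),\qquad\forall p\in X. \tag{2.2}$$

**Definition 2.1.** A bounded sequence *Δ-converges* to $x$ if each of its subsequences has asymptotic center $x$. In a Hilbert space this is the same as weak convergence.

For a proper, convex and lower semicontinuous function $f:C\to(-\infty,\infty]$ and $\lambda>0$, the resolvent $J_\lambda:C\to C$ is defined by
$$J_\lambda x=\operatorname*{argmin}_{y\in C}\Big[f(y)+\frac1{2\lambda}d^2(y,x)\Big].$$

**Lemma 2.2** ([1, 2, 13]; see also [4]). *The resolvent has the following properties.*

(a) *$J_\lambda$ is nonexpansive, and $F(J_\lambda)=\operatorname{argmin}_Cf$.*

(b) *$d^2(J_\lambda x,q)\le d^2(x,q)-d^2(x,J_\lambda x)$ for all $x\in C$ and $q\in\operatorname{argmin}_Cf$.*

(c) *If $0<\lambda\le\lambda'$, then $J_{\lambda'}x=J_\lambda\big((1-\frac\lambda{\lambda'})J_{\lambda'}x\oplus\frac\lambda{\lambda'}x\big)$.*

By (a) and (c), $d(J_\lambda x,J_{\lambda'}x)\le d(x,J_{\lambda'}x)$. Hence
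$$d(x,J_\lambda x)\le2d(x,J_{\lambda'}x),\qquad0<\lambda\le\lambda'. \tag{2.3}$$

**Lemma 2.3** (Hardy's inequality and its dual [12, Theorems 326 and 331]). *If $t_j\ge0$, then*
$$\sum_{n=0}^\infty\Big(\frac1{n+1}\sum_{j=0}^nt_j\Big)^2\le4\sum_{j=0}^\infty t_j^2,\qquad\sum_{n=0}^\infty\Big(\sum_{j=n}^\infty\frac{t_j}{j+1}\Big)^2\le4\sum_{j=0}^\infty t_j^2 .$$

The next lemma is standard. It follows on dividing $a_n$ by $\prod_{i<n}(1+b_i)$.

**Lemma 2.4.** *Let $a_n,b_n,c_n\ge0$ satisfy $a_{n+1}\le(1+b_n)a_n-c_n$ and $\sum b_n<\infty$. Then $\lim a_n$ exists and $\sum c_n<\infty$.*

The mean $\frac1{n+1}\bigoplus_{j=0}^np_j$ has two usual definitions. The *inductive mean* is the point $\bar p_n$ given by
$$\bar p_0=p_0,\qquad \bar p_j=\tfrac j{j+1}\bar p_{j-1}\oplus\tfrac1{j+1}p_j .$$
The *barycenter* is the minimizer of $\sum_jd^2(p_j,\cdot)$. In (1.2) we allow either one, with the points listed in any order. Both lie in $C$ if all the $p_j$ do, and both equal the arithmetic mean in a Hilbert space.

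**Lemma 2.5.** *If $u$ is the inductive mean or the barycenter of $p_0,\dots,p_n$, then*
$$d^2(u,q)\le\frac1{n+1}\sum_{j=0}^nd^2(p_j,q)-\frac1{18(n+1)}\sum_{j=0}^nd^2(p_j,u),\qquad\forall q\in X.$$

*Proof.* For the barycenter, this holds with $1$ in place of $1/18$ by the variance inequality [22, Proposition 4.4].

For the inductive mean, put $t_0=0$ and $t_j=d(\bar p_{j-1},p_j)$ for $1\le j\le n$. By (2.1),
$$(j+1)d^2(\bar p_j,q)\le jd^2(\bar p_{j-1},q)+d^2(p_j,q)-\tfrac12t_j^2 .$$
Summing gives $(n+1)d^2(u,q)\le\sum_jd^2(p_j,q)-\frac12\sum_jt_j^2$. Since $d(p_j,\bar p_j)\le t_j$ and $d(\bar p_{i-1},\bar p_i)=t_i/(i+1)$, we also have
$$d(p_j,u)\le t_j+\sum_{i=j}^n\frac{t_i}{i+1}.$$
Minkowski's inequality and Lemma 2.3 now give $\sum_jd^2(p_j,u)\le9\sum_jt_j^2$. □

**Lemma 2.6.** *If $T$ is asymptotically nonexpansive with a sequence satisfying (1.1), then it is asymptotically nonexpansive with a nonincreasing sequence satisfying (1.1).*

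*Proof.* Put $\ell_m=\max\{1,\operatorname{Lip}(T^m)\}$ and $\hat k_n=\sup_{m\ge n}\ell_m$. The sequence $\{\hat k_n\}$ is nonincreasing and tends to $1$.

For $m\ge3$, the interval $[m/3,2m/3]$ contains at least $m/6$ integers $i$ and is invariant under $i\mapsto m-i$. Averaging the inequality $\log\ell_m\le(k_i-1)+(k_{m-i}-1)$ over these integers gives
$$\log\ell_m\le\frac{12}m\sum_{m/3\le i\le2m/3}(k_i-1)\le8\sum_{i\ge m/3}\frac{k_i-1}i .$$
The right side is nonincreasing in $m$, so it also bounds $\log\hat k_m$. Therefore $\sum_{m\ge3}\log\hat k_m\le24\sum_i(k_i-1)<\infty$, and so $\sum(\hat k_m-1)<\infty$. □

## 3. Δ-convergence theorem for the proximal point algorithm with Cesàro means in CAT(0) spaces

Our main result is the following.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space. Let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, let $T:C\to C$ be asymptotically nonexpansive with sequence $\{k_n\}$, and suppose that $\Omega\ne\emptyset$. Let*
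$$\alpha_n\in[0,1],\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad0<a\le\beta_n\le b<1,\qquad\lambda_n\ge\lambda>0 .$$
*Assume one of the following conditions:*

(i) *$\sum_n(k_n-1)<\infty$;*

(ii) *$\{k_n\}$ and $\{\alpha_n\}$ are nonincreasing, and $\sum_n\alpha_n(k_n-1)<\infty$.*

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ generated by (1.2) Δ-converges to a point of $\Omega$. Moreover, the residual $\rho(x):=d(x,Tx)+d(x,J_\lambda x)$ satisfies $\rho(x_n)\to0$ and $\sum_n\alpha_n\rho(x_n)^2<\infty$.*

*Proof.* The constants $k_n$ do not occur in (1.2). By Lemma 2.6 we may therefore assume in both cases that $\{k_n\}$ is nonincreasing. Put
$$K=k_0:=k_1,\qquad\kappa_j=k_j-1,\qquad h_n=\frac1{n+1}\sum_{j=0}^n\sqrt{\kappa_j}.$$
By monotonicity, $\kappa_n\le h_n^2$. In steps (I) and (II), $z\in C$ and $q\in F(T)$ are arbitrary, and
$$r=d(z,q),\quad r_j=d(T^jz,q),\quad e_j=d(T^jz,z),\quad B_n(z)=\Big(\frac1{n+1}\sum_{j=0}^ne_j^2\Big)^{1/2}.$$

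**(I)** We first show that, for all $j,m\ge0$ and $k\in[k_m,K]$,
$$r_j^2-k^2r^2\le4K^2r\,e_m\sqrt{\kappa_j}+2K^2(k^2r^2-r_m^2). \tag{3.1}$$
As in Goebel and Kirk's proof that $F(T)$ is convex [11], we apply a power of $T$ to an intermediate point of a segment.

The case $r=0$ is trivial. Otherwise we rescale the metric so that $r=1$. Put $D=k^2-r_m^2\ge0$. For $t\in(0,1]$ and $s=t/2$, define
$$v=T^m\big((1-t)z\oplus tq\big),\qquad p=(1-s)T^mz\oplus sq .$$
Since $k_{m+j}\le k_m\le k$, we have
$$d(v,T^mz)\le kt,\qquad d(v,q)\le k(1-t),\qquad d(T^jv,q)\le k(1-t).$$
By (2.1),
$$\begin{aligned}
d^2(z,p)&\le(1-s)e_m^2+s-s(1-s)r_m^2\le e_m^2+s^2+sD,\\
d^2(v,p)&\le(1-s)k^2t^2+sk^2(1-t)^2-s(1-s)r_m^2=k^2s^2+s(1-s)D .
\end{aligned}$$
Hence
$$d^2(z,v)\le2d^2(z,p)+2d^2(v,p)\le k^2t^2+2e_m^2+2tD\le\Big(kt+\frac{e_m^2}t+D\Big)^2 .$$
It follows that
$$r_j\le k_jd(z,v)+d(T^jv,q)\le k+K\Big(t\kappa_j+\frac{e_m^2}t+D\Big).$$
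If $e_m<\sqrt{\kappa_j}$, taking the infimum over $t\in(0,1]$ gives
$$r_j-k\le K\big(2e_m\sqrt{\kappa_j}+D\big). \tag{3.2}$$
If $e_m\ge\sqrt{\kappa_j}$, then (3.2) holds as well, because $r_j\le1+\kappa_j\le k+e_m\sqrt{\kappa_j}$. Multiplying (3.2) by $r_j+k\le2K$ proves (3.1).

**(II)** Next we show that
$$\frac1{n+1}\sum_{j=0}^nd^2(T^jz,q)\le(1+18K^5h_n^2)\,d^2(z,q)+5K^2h_nB_n(z)\,d(z,q). \tag{3.3}$$

Let $l=\lfloor(n+1)/(3K^2)\rfloor$ and $k=k_l$. Then
$$n+1-l\ge2K^2l,\qquad n+1-l\ge\tfrac23(n+1).$$
Let $\bar e$ and $\bar D$ be the averages of $e_m$ and of $k^2r^2-r_m^2$ over $l\le m\le n$. We have $\bar D\ge0$ and, by the Cauchy–Schwarz inequality, $\bar e\le\sqrt{3/2}\,B_n(z)\le\frac54B_n(z)$.

For each $j<l$, average (3.1) over $l\le m\le n$, and then sum over $j<l$. Adding the identity $\sum_{j=l}^n(r_j^2-k^2r^2)=-(n+1-l)\bar D$, we obtain
$$\begin{aligned}
\sum_{j=0}^n(r_j^2-k^2r^2)&\le4K^2r\bar e\sum_{j<l}\sqrt{\kappa_j}+\big(2K^2l-(n+1-l)\big)\bar D\\
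&\le5K^2(n+1)\,r\,h_nB_n(z).
\end{aligned}$$
Finally, $(n+1)h_n\ge(l+1)\sqrt{\kappa_l}$ gives $\kappa_l\le9K^4h_n^2$. Thus $k^2\le1+2K\kappa_l\le1+18K^5h_n^2$, and (3.3) follows.

**(III)** We now show that there are $M,c>0$, depending only on $K,a,b$, such that
$$d^2(x_{n+1},q)\le(1+M\alpha_nh_n^2)\,d^2(x_n,q)-c\,\alpha_n\rho(x_n)^2,\qquad\forall q\in\Omega,\ n\ge1. \tag{3.4}$$

Write $u_n=\frac1{n+1}\bigoplus_{j=0}^nT^jz_n$, $d_n=d(x_n,q)$ and
$$R_n^2=d^2(x_n,z_n)+d^2(x_n,u_n)+\frac1{n+1}\sum_{j=0}^nd^2(T^jz_n,u_n).$$
By Minkowski's inequality, $B_n(z_n)\le\sqrt3R_n$. Lemma 2.5, (3.3) and Lemma 2.2(b) therefore give
$$d^2(u_n,q)\le d_n^2-d^2(x_n,z_n)+18K^5h_n^2d_n^2+9K^2h_nd_nR_n-\frac1{18(n+1)}\sum_{j=0}^nd^2(T^jz_n,u_n).$$
Put $c_1=\min\{1/18,1-b\}$ and $M_1=18K^5+81K^4/(2c_1)$. By (2.1) and Young's inequality,
$$\begin{aligned}
d^2(y_n,q)&\le d_n^2+\beta_n\big(18K^5h_n^2d_n^2+9K^2h_nd_nR_n-c_1R_n^2\big)\\
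&\le(1+M_1h_n^2)d_n^2-\tfrac12ac_1R_n^2 .
\end{aligned}\tag{3.5}$$
Let $M=2K+K^2M_1$. Since $\kappa_n\le h_n^2$, we have $k_n^2(1+M_1h_n^2)\le1+Mh_n^2$. Hence
$$\begin{aligned}
d^2(x_{n+1},q)&\le(1-\alpha_n)d_n^2+\alpha_nk_n^2d^2(y_n,q)\\
&\le(1+M\alpha_nh_n^2)d_n^2-\tfrac12ac_1\alpha_nR_n^2 .
\end{aligned}$$

It remains to bound $\rho(x_n)$ by $R_n$. For $0\le j<n$,
$$d(z_n,Tz_n)\le d(z_n,T^{j+1}z_n)+Kd(T^jz_n,z_n).$$
Averaging over these $j$ gives $d(z_n,Tz_n)\le4KB_n(z_n)\le7KR_n$. Together with (2.3), this yields
$$\rho(x_n)\le(K+3)d(x_n,z_n)+d(z_n,Tz_n)\le11KR_n .$$
Thus (3.4) holds with $c=ac_1/(242K^2)$.

**(IV)** We show that $\lim_nd(x_n,q)$ exists for each $q\in\Omega$, and that $\rho_n:=\rho(x_n)\to0$.

In case (i), Lemma 2.3 gives $\sum h_n^2\le4\sum\kappa_j<\infty$. In case (ii), put $\alpha_0=\alpha_1$. Then $\sqrt{\alpha_n}\,h_n\le\frac1{n+1}\sum_{j=0}^n\sqrt{\alpha_j\kappa_j}$, and Lemma 2.3 gives $\sum\alpha_nh_n^2\le4\sum\alpha_j\kappa_j<\infty$. So in both cases
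$$\sum_n\alpha_nh_n^2<\infty. \tag{3.6}$$
By (3.4) and Lemma 2.4, $\lim_nd(x_n,q)$ exists and $\sum\alpha_n\rho_n^2<\infty$. Since $\sum\alpha_n=\infty$, we get $\liminf\rho_n=0$.

The sequence $\{x_n\}$ is bounded, and by (3.5) so are $\{y_n\}$ and $\{T^ny_n\}$. The function $\rho$ is Lipschitz, and $d(x_{n+1},x_n)=\alpha_nd(x_n,T^ny_n)$. Hence $|\rho_{n+1}-\rho_n|\le L\alpha_n$ for some constant $L$. Convexity of $t\mapsto t^3$ on $[0,\infty)$ gives $\rho_n^3-\rho_{n+1}^3\le3L\alpha_n\rho_n^2$. Therefore
$$\rho_n^3\le\rho_m^3+3L\sum_{i\ge n}\alpha_i\rho_i^2,\qquad m>n .$$
Let $m\to\infty$ along a subsequence on which $\rho_m\to0$, and then let $n\to\infty$. This shows that $\rho_n\to0$.

**(V)** Finally, we prove Δ-convergence by the usual demiclosedness argument (cf. [17]).

Let $\{v_n\}$ be any subsequence of $\{x_n\}$, let $v$ be its asymptotic center, and put $\phi(p)=\limsup_nd^2(v_n,p)$. For fixed $m$ we have $d(v_n,T^mv_n)\le mKd(v_n,Tv_n)\to0$. Hence $\phi(T^mv)\le k_m^2\phi(v)$, and (2.2) gives
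$$d^2(v,T^mv)\le(k_m^2-1)\phi(v)\to0\qquad(m\to\infty).$$
Since $T$ is continuous, $Tv=v$. Similarly $\phi(J_\lambda v)\le\phi(v)$, so $J_\lambda v=v$. Thus $v\in\Omega$.

In particular, the asymptotic center $x^*$ of the whole sequence belongs to $\Omega$. By (IV), both $d(x_n,x^*)$ and $d(x_n,v)$ converge. Therefore
$$\phi(x^*)=\lim_nd^2(x_n,x^*)\le\lim_nd^2(x_n,v)=\phi(v),$$
and (2.2) gives $v=x^*$. Hence $\{x_n\}$ Δ-converges to $x^*\in\Omega$. □

**Remark 3.2.**

1. Theorem 3.1 contains [7, Theorem 3.1], whose hypotheses force $k_n\equiv1$. For an example outside that case, take the Goebel–Kirk mapping [11] on the unit ball of $\ell^2$,
$$T(t_1,t_2,\dots)=(0,t_1^2,A_2t_2,A_3t_3,\dots),\qquad A_i=2^{-2^{1-i}}.$$
It is not nonexpansive, and it satisfies (i) with $k_n=2^{2^{1-n}}$.

2. Condition (ii) covers every asymptotically nonexpansive mapping if the steps are adapted to $\{k_n\}$. Replace $k_n$ by $\sup_{m\ge n}k_m$. Choose $1=n_0<n_1<\cdots$ with nondecreasing gaps and $k_{n_i}-1\le2^{-i}$ for $i\ge1$. Then put $\alpha_n=1/(n_{i+1}-n_i)$ for $n_i\le n<n_{i+1}$.

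3. The proof is unchanged if $T^ny_n$ is replaced by $y_n$ in (1.2). Taking $f=0$ and $\alpha_n=1$, we obtain Δ-convergence of the Mann iteration of Cesàro means (cf. [21]) when (1.1) holds, $F(T)\ne\emptyset$ and $0<a\le\beta_n\le b<1$.

In Hilbert spaces, Theorem 3.1 takes the following form.

**Corollary 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $f,T,\alpha_n,\beta_n,\lambda_n$ satisfy the hypotheses of Theorem 3.1. Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^n\Big((1-\beta_n)x_n+\frac{\beta_n}{n+1}\sum_{j=0}^nT^jJ_{\lambda_n}x_n\Big)$$
*converges weakly to a point of $\Omega$.*

## 4. Strong convergence theorems for the proximal point algorithm with Cesàro means in CAT(0) spaces

A mapping $S:C\to C$ is *demi-compact* if every bounded sequence $\{v_n\}\subset C$ with $d(v_n,Sv_n)\to0$ has a convergent subsequence. With (3.4) available, the arguments of [7, Section 4] no longer need (1.3).

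**Theorem 4.1.** *Suppose that the hypotheses of Theorem 3.1 hold and that $T$ or $J_\lambda$ is demi-compact. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* The sequence $\{x_n\}$ is bounded and $\rho(x_n)\to0$, so a subsequence converges to some $p\in C$. By continuity, $\rho(p)=0$, that is, $p\in\Omega$. By step (IV), $\lim_nd(x_n,p)$ exists, and it must be $0$. □

**Theorem 4.2.** *Suppose that the hypotheses of Theorem 3.1 hold and that*
$$g(d(x,\Omega))\le d(x,Tx)+d(x,J_\lambda x),\qquad\forall x\in C,$$
*where $g:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. Then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Since $\rho(x_n)\to0$, we have $d(x_n,\Omega)\to0$. By (3.6), the product $P=\prod_n(1+M\alpha_nh_n^2)^{1/2}$ is finite. By (3.4), $d(x_m,q)\le Pd(x_n,q)$ for all $m\ge n$ and $q\in\Omega$. Hence
$$d(x_m,x_n)\le(1+P)d(x_n,\Omega),\qquad m\ge n .$$
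So $\{x_n\}$ is a Cauchy sequence, and its limit $p$ satisfies $\rho(p)=0$. □

## 5. Necessity of the summability condition in Hilbert spaces

We now show that (1.1) cannot be replaced by any slower monotone rate. The construction uses a curve of unit vectors and a nonexpansive extension. This device goes back to Genel and Lindenstrauss [10], and a version with translates in $L^2$ appears in Bauschke and Tung [6]. We combine it with a damped oblique projection.

**Theorem 5.1.** *Let $\{k_n\}$ be nonincreasing, with $k_n\to1$ and $\sum(k_n-1)=\infty$. Then there exist a separable real Hilbert space $H$, an asymptotically nonexpansive mapping $T:H\to H$ with sequence $\{k_n\}$ and $T0=0$, a closed linear subspace $Z\subset H$, and a point $x_1\in H$ with the following property. If $f$ is the indicator function of $Z$, so that $0\in\Omega$, then the sequence (1.2) is unbounded for all $\lambda_n>0$ and all $\alpha_n,\beta_n\in(0,1]$ with $\inf\alpha_n>0$ and $\inf\beta_n>0$.*

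*Proof.* Fix $a\in(0,1]$ and $R\ge1$. In steps (I)–(IV) we construct $H,T,Z,x_1$ of the stated kind, with $\|x_1\|=1$, such that
$$\sup_n\|x_n\|>R\quad\text{whenever }\alpha_n,\beta_n\in[a,1]\text{ for all }n. \tag{5.1}$$
Every resolvent of $f$ is the orthogonal projection $P_Z$, so $\lambda_n$ plays no role.

**(I)** We first smooth the sequence $\{k_n\}$. For $t\ge1$, put
$$\tilde\mu(t)=\min\Big\{k_{\lceil t\rceil}-1,\frac1{16t}\Big\},\qquad\mu(t)=\int_1^2\tilde\mu(\sigma t)\,d\sigma=\frac1t\int_t^{2t}\tilde\mu .$$
Both functions are nonincreasing, and $\tilde\mu(2t)\le\mu(t)\le\tilde\mu(t)$. By Cauchy's condensation test,
$$\sum_i2^i\tilde\mu(2^i)=\sum_i\min\{2^i(k_{2^i}-1),1/16\}=\infty .$$
Moreover, $\mu$ is locally Lipschitz, and $t\mu'(t)=2\tilde\mu(2t)-\tilde\mu(t)-\mu(t)$ almost everywhere. Hence
$$\int_1^\infty\mu=\infty,\qquad|\mu'(t)|\le t^{-2}\quad\text{a.e.} \tag{5.2}$$

Let $E=L^2(1,\infty)$, and let $A\ge1$ be a constant to be chosen in (IV). Define functions of $\xi>1$ by
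$$N(\xi)=A\xi^4,\qquad\theta=\sqrt{\mu(N)},\qquad\varepsilon=\frac{4\theta^2}N,\qquad\psi=\frac{\theta^2}{4+\theta^2}.$$
The last three take values in $[0,1/4]$ and act on $E$ by multiplication.

**(II)** Next we construct a firmly nonexpansive mapping $U:E\to E$.

Fix an even function $\chi\in C^2(\mathbb R)$ of $L^2$-norm one that is nonincreasing on $[0,\infty)$ and vanishes outside $[-1,1]$. All constants implied by $O(\cdot)$ below depend only on $\chi$ and $a$. The unit vectors
$$\gamma(\tau)=\chi(\,\cdot-\tau^{1/8})\in E,\qquad\tau\ge2^8,$$
form a $C^2$ curve with
$$\|\gamma'(\tau)\|=O(\tau^{-7/8}),\qquad\|\gamma''(\tau)\|=O(\tau^{-7/4}). \tag{5.3}$$

The inner product $\langle\gamma(\tau),\gamma(\tau')\rangle$ is a nonincreasing function of $|\tau^{1/8}-\tau'^{1/8}|$. Indeed, $\chi$ is a positive superposition of characteristic functions of centered intervals, and the overlap of two intervals does not increase as their centers move apart. By concavity of $\tau^{1/8}$, it follows that
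$$\langle\gamma(\tau+2),\gamma(\tau'+2)\rangle\ge\langle\gamma(\tau),\gamma(\tau')\rangle .$$
So the map $r\gamma(\tau)\mapsto r\gamma(\tau+2)$, for $r\ge0$ and $\tau\ge2^8$, is well defined and nonexpansive. By Kirszbraun's theorem [15], in its Hilbert space form, it has a nonexpansive extension $U_0:E\to E$. Expanding
$$\|U_0s-r\gamma(\tau+2)\|^2\le\|s-r\gamma(\tau)\|^2$$
and letting $r\to\infty$, we get $\langle U_0s,\gamma(\tau+2)\rangle\ge\langle s,\gamma(\tau)\rangle$ for all $s\in E$.

Put $U=(I+U_0)/2$. Then $U0=0$, and the parallelogram law gives
$$\|Us-Us'\|^2+\|(Us-Us')-(s-s')\|^2\le\|s-s'\|^2. \tag{5.4}$$
For $\tau\ge2^8+1$, (5.3) yields
$$\langle Us,\gamma(\tau+1)\rangle\ge\tfrac12\langle s,\gamma(\tau+1)+\gamma(\tau-1)\rangle\ge\langle s,\gamma(\tau)\rangle-O(\tau^{-7/4})\|s\|. \tag{5.5}$$

**(III)** We define $T$ and estimate its iterates. Let $H=E\times E$ and
$$Vs=U((1-\varepsilon)s),\qquad\Lambda(s,w)=s+\theta w,\qquad Tx=(V\Lambda x,0).$$
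Then $T0=0$, and $T^mx=(V^m\Lambda x,0)$ for $m\ge1$.

For $s,s'\in E$, put $\delta_j=V^js-V^js'$ and $\eta_j=\delta_{j+1}-(1-\varepsilon)\delta_j$. Since $(1-\varepsilon)^2\le1-\varepsilon$, summing (5.4) gives
$$\|\delta_m\|^2\le\|\delta_0\|^2-\int Q,\qquad Q:=\sum_{j=0}^{m-1}(\varepsilon\delta_j^2+\eta_j^2).$$
We claim that $Q\ge\theta^2\delta_0^2$ at almost every $\xi$ with $N(\xi)\le m$.

Fix such a point. If $|\delta_j|\ge|\delta_0|/2$ for all $0\le j<N$, then $Q\ge N\varepsilon\delta_0^2/4=\theta^2\delta_0^2$. Otherwise $|\delta_j|<|\delta_0|/2$ for some $j<N$. We have
$$\delta_j=(1-\varepsilon)^j\delta_0+\sum_{i<j}(1-\varepsilon)^{j-1-i}\eta_i,\qquad(1-\varepsilon)^j\ge1-4\theta^2\ge\tfrac34 .$$
Hence $\sum_{i<j}|\eta_i|\ge|\delta_0|/4$, and the Cauchy–Schwarz inequality gives $Q\ge\delta_0^2/(16N)\ge\theta^2\delta_0^2$. This proves the claim.

Now take $s=\Lambda x$ and $s'=\Lambda x'$. Pointwise, $\delta_0^2\le(1+\theta^2)|x-x'|^2$, where $|\cdot|$ is the norm of $\mathbb R^2$. Also $\theta^2\le k_m-1$ wherever $N>m$. Therefore
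$$\|T^mx-T^mx'\|^2\le\int_{N\le m}(1-\theta^4)|x-x'|^2+\int_{N>m}(1+\theta^2)|x-x'|^2\le k_m\|x-x'\|^2 .$$
Thus $T$ is asymptotically nonexpansive with sequence $\{k_n\}$.

**(IV)** We prove (5.1). Let
$$Z=\{(s,\theta s/2):s\in E\},\qquad x_1=(\gamma(\tau_1),0),$$
where $\tau_1$ is large and will be fixed below. Pointwise minimization gives $P_Z(s,0)=(1+\theta^2/4)^{-1}(s,\theta s/2)$, so that $\Lambda P_Z(s,0)=(1+\psi)s$. Since $\Lambda T^j=V^j\Lambda$ for all $j\ge0$, the iterates have the form $x_n=(s_n,0)$, where
$$s_{n+1}=(1-\alpha_n)s_n+\alpha_nV^nv_n,\qquad v_n=(1-\beta_n)s_n+\frac{\beta_n}{n+1}\sum_{j=0}^nV^j((1+\psi)s_n). \tag{5.6}$$
Suppose that $\alpha_n,\beta_n\in[a,1]$ and $\|s_n\|\le R$ for all $n$. Since $\|Vs\|\le\|s\|$, both $(1+\psi)s_n$ and $v_n$ have norm at most $2R$.

Define
$$\tau_{n+1}=\tau_n+\alpha_n(1+\beta_n/2)n,\qquad\nu_n=\sqrt{\tau_n},\qquad W_n=[\tau_n-2n,\tau_n+2n],$$
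$$\mu_n=\mu(A\nu_n),\qquad\psi_n=\frac{\mu_n}{4+\mu_n},\qquad\omega_n=\frac{\mu_n}A+\nu_n^{-5/4}.$$
From $\tau_1+an(n-1)/2\le\tau_n\le\tau_1+n^2$ we obtain
$$\max\{\nu_1,\sqrt a\,n/2\}\le\nu_n\le\nu_1+n. \tag{5.7}$$
In particular, $n=O(\nu_n)$.

If $\tau_1$ is large enough in terms of $a$, then every $\tau\in W_n$ satisfies $\tau\ge\tau_n/2\ge2^8+1$ and $|\tau^{1/8}-\nu_n^{1/4}|\le1$. On the support of $\gamma(\tau)$ we then have $\xi^4=\nu_n+O(\nu_n^{3/4})$ and, enlarging $\tau_1$ if necessary, $\xi^4\ge\nu_n/2$. By (5.2) and $A\ge1$, it follows that $\theta^2=\mu_n+O(\nu_n^{-5/4})$ on this support. Also $\psi_n\le1/\nu_n$, and $\|\gamma(\tau)-\gamma(\tau_n)\|=O(\nu_n^{-3/4})$ by (5.3). Consequently
$$\|\varepsilon\gamma(\tau)\|=O(\omega_n/\nu_n),\qquad\|\psi\gamma(\tau)-\psi_n\gamma(\tau_n)\|=O(\omega_n),\qquad\tau\in W_n. \tag{5.8}$$

By (5.5) and (5.8),
$$\langle Vs,\gamma(\tau+1)\rangle\ge\langle s,\gamma(\tau)\rangle-O(\omega_n/\nu_n)\|s\|,\qquad\tau\in W_n .$$
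Iterating this inequality, for $0\le j\le n$ and $[\tau-j,\tau]\subset W_n$ we get
$$\langle V^js,\gamma(\tau)\rangle\ge\langle s,\gamma(\tau-j)\rangle-O(\omega_n)\|s\|. \tag{5.9}$$

Put $m_n=\langle s_n,\gamma(\tau_n)\rangle$ and $\sigma=\tau_{n+1}$, and note that $[\sigma-2n,\sigma]\subset W_n$. Applying (5.9) to $V^nv_n$, and then to each term of the sum in (5.6), gives
$$m_{n+1}\ge\langle s_n,\Gamma_n\rangle+\frac{\alpha_n\beta_n}{n+1}\sum_{j=0}^n\langle s_n,\psi\gamma(\sigma-n-j)\rangle-O(R\omega_n),$$
where
$$\Gamma_n=(1-\alpha_n)\gamma(\sigma)+\alpha_n(1-\beta_n)\gamma(\sigma-n)+\frac{\alpha_n\beta_n}{n+1}\sum_{j=0}^n\gamma(\sigma-n-j).$$
The vector $\Gamma_n$ is a convex combination of values of $\gamma$ on $W_n$. The same combination of the arguments equals $\sigma-\alpha_nn-\alpha_n\beta_nn/2=\tau_n$. Taylor's formula and (5.3) therefore give
$$\|\Gamma_n-\gamma(\tau_n)\|=O(n^2\tau_n^{-7/4})=O(\omega_n).$$
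Using (5.8) once more, we arrive at
$$m_{n+1}\ge(1+\alpha_n\beta_n\psi_n)m_n-C_1R\Big(\frac{\mu_n}A+\nu_n^{-5/4}\Big), \tag{5.10}$$
where $C_1\ge1$ depends only on $\chi$ and $a$.

Now choose $A=20C_1R/a^2$, and take $\tau_1$ so large that, in addition,
$$C_1R\sum_{n=1}^\infty\max\{\nu_1,\sqrt a\,n/2\}^{-5/4}\le\frac12 .$$
Neither choice depends on $\{\alpha_n\}$ or $\{\beta_n\}$. We have $m_1=1$. Whenever $m_n\ge1/2$, we also have $\alpha_n\beta_n\psi_nm_n\ge a^2\mu_n/10$. So (5.7), (5.10) and induction give
$$m_n\ge1+\frac{a^2}{20}\sum_{i<n}\mu_i-C_1R\sum_{i<n}\nu_i^{-5/4}\ge\frac12+\frac{a^2}{20}\sum_{i<n}\mu_i .$$
By (5.2) and (5.7), $\sum_i\mu_i\ge\sum_i\mu(A(\nu_1+i))=\infty$. Hence $m_n\to\infty$, which contradicts $m_n\le\|s_n\|\le R$. This proves (5.1).

**(V)** Finally, we take a direct sum. For $i\ge1$, let $H_i,T_i,Z_i,x_1^{(i)}$ be the data constructed above with $a=1/i$ and $R=4^i$. On the Hilbert sum $H=\bigoplus_iH_i$, put
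$$T\big((x^{(i)})_i\big)=\big(2^{-i}T_i(2^ix^{(i)})\big)_i,\qquad Z=\bigoplus_iZ_i,\qquad x_1=(2^{-i}x_1^{(i)})_i .$$
Since $T_i0=0$ for all $i$, the mapping $T$ sends $H$ into itself, fixes $0$, and is asymptotically nonexpansive with sequence $\{k_n\}$. The algorithm acts on each summand separately, and its $i$th component is $2^{-i}$ times the sequence generated in $H_i$.

If $\inf\alpha_n>0$ and $\inf\beta_n>0$, then $\alpha_n,\beta_n\in[1/i,1]$ for all $n$ once $i$ is large. By (5.1), $\sup_n\|x_n\|\ge2^i$ for all such $i$. Hence $\{x_n\}$ is unbounded. □

Theorems 3.1 and 5.1 together answer the question posed in the introduction.

**Corollary 5.2.** *Let $\{k_n\}$ be nonincreasing with $k_n\to1$. Let $\alpha_n\in[a,1]$, $\beta_n\in[a,b]$ and $\lambda_n\ge\lambda>0$, where $0<a\le b<1$. In (b) and (c), let the data range over all nonempty closed convex sets $C$, all proper convex lower semicontinuous $f$, all asymptotically nonexpansive $T:C\to C$ with sequence $\{k_n\}$ and $\Omega\neq\emptyset$, and all $x_1\in C$. The following are equivalent:*

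(a) *$\sum_n(k_n-1)<\infty$;*

(b) *in every complete CAT(0) space, the sequence (1.2) Δ-converges to a point of $\Omega$;*

(c) *in every separable real Hilbert space, the sequence (1.2) is bounded.*
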